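\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Cs}{C_{\rm sum}}
\newcommand{\Ci}{C_{\rm in}}
\newcommand{\id}{{\rm id}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\qed}{\hfill$\square$\medskip}
\allowdisplaybreaks

\title{\bf The Sum Capacity of Two-User Public Information Embedding\\ Near Rigid Parallel Systems and Under Weak Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two users separately embed watermarks in correlated finite-alphabet covertexts, and a decoder without the covertexts observes the output of a fixed memoryless multiple-access attack. We prove converses that match the sum rate of the random binning inner bound on open sets of such systems.

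First, start from independent covertexts and parallel attacks, with positive probabilities and nondegenerate single-user optima. Suppose that the optimal embedding strategies induce linearly independent covertext laws for both users, or linearly independent output laws for both. Then the inner bound gives the sum capacity of every nearby system, including those with correlated covertexts and coupled attacks. Second, for Hamming distortion at nontrivial levels and any covertext law of full support, it does so under every sufficiently weak attack.

The linear independence condition cannot be dropped. For identical users with biased binary covertexts, Hamming distortion and independent binary symmetric attacks, a dichotomy holds at all but countably many distortion levels in $(0,1/2)$. At weak nonzero correlation, the inner bound is sum-rate optimal if the single-user optimum uses two strategies, and strictly suboptimal if it uses three.
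\end{abstract}

\section{Introduction}

The capacity of public watermarking with one embedder is given by the Gelfand--Pinsker formula \cite{GP,MO,BCW}. When the audio and video tracks of a recording are marked separately and read by one player, there are two embedders with correlated covertexts. Zhong, Wang, Alajaji and Linder \cite{ZWAL} proved a random binning inner bound for this problem (see also \cite{PZE}), together with an outer bound. The two bounds consist of the same inequalities. The inner bound requires the long Markov chain
\begin{equation}\label{chain}
(T_1,X_1)\to U_1\to U_2\to (T_2,X_2)
\end{equation}
among the auxiliary variables, stegotexts and covertexts, and the outer bound does not. As noted in \cite{ZWAL}, the problem splits into two single-user problems when the covertexts are independent and the attacks parallel. We ask when (\ref{chain}) describes the exact cost of separate embedding beyond that case.

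It does not always do so. Philosof and Zamir \cite{PZ} showed that linear codes beat random binning on the binary doubly dirty channel, and structured codes give further gains \cite{PP,HSP}. Matching converses are known for particular additive channels \cite{PZ,KL,YLSP}, and for one informed encoder that knows both messages \cite{SSV}. We know of no earlier converse that matches the binning bound on an open set of covertext laws and attacks with both distortion constraints active.

Our main result (Theorem~\ref{t1}) is such a converse for the sum rate. It holds in a neighborhood of any pair of nondegenerate single-user systems that satisfy a linear independence condition, which we call rigidity. Theorem~\ref{t2} allows arbitrarily strong correlation, for covertexts of full support, Hamming distortion and weak attacks. In the other direction, Theorem~\ref{t3} gives a condition under which the inner bound fails for parallel attacks and arbitrarily weak correlation. The better code uses no algebraic structure. Theorem~\ref{t4} works out the resulting dichotomy for identical binary users.

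The converse has two difficulties. The usual auxiliary variable depends on both users and on the attack noise. We show that it can be replaced by a pair of strategies, each computed by one embedder alone, with an error that is \emph{linear} in the rate that the code loses (Lemma~\ref{sep}). These strategies may still violate (\ref{chain}), because the embedders can coordinate through the covertext symbols at other times. Rigidity bounds this violation, again linearly. Linearity is what makes the result exact: the gain from the violation is a small multiple of the loss, so it is absorbed.

Several ingredients are borrowed. We use the Csisz\'ar sum identity \cite{CK} and the concave envelope description of auxiliary variables \cite{Nair}. Conditioning on a variable that makes two sources independent goes back to Wyner \cite{Wyner}, and Wagner and Anantharam \cite{WA} used it for outer bounds. Kang and Ulukus \cite{KU} gave necessary conditions implied by $n$-letter long Markov chains. Shirani and Pradhan \cite{SP} showed that short blocks can exploit correlation that single-letter codes lose. Multi-letter extensions were used to refute the optimality of other inner bounds in \cite{NXY,HLL}.

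Section~\ref{main} states the results, Section~\ref{proof1} proves Theorem~\ref{t1}, and Section~\ref{concl} lists what remains open. The other proofs are in the Appendix.

\section{Problem Formulation and Main Results}\label{main}

Alphabets are finite and have at least two letters. Logarithms are natural, $h$ is the binary entropy function, and $\|\cdot\|$ is the $\ell_1$ norm. Distributions are row vectors and channels are stochastic matrices. The index $k\in\{1,2\}$ denotes a user and $i,j$ denote times. In a two-user system, a symbol without a user index is a pair, as in $U=(U_1,U_2)$ and $U_i=(U_{1i},U_{2i})$.

Fix the alphabets and the distortion measures $d_k:\mathcal U_k\times\mathcal X_k\to[0,\infty)$. A \emph{system} $(Q,W,D_1,D_2)$ consists of a covertext law $Q(u_1,u_2)$, a memoryless attack $W(y|x_1,x_2)$ and two distortion levels. The covertext pairs are i.i.d., and the watermarks $M_1,M_2$ are uniform and independent of each other and of the covertexts. Embedder $k$ sends $X_k^n=f_k(M_k,U_k^n)$, and the decoder estimates $M=(M_1,M_2)$ from $Y^n$. The \emph{sum capacity} $\Cs$ is the supremum of $R_1+R_2$ over code sequences with vanishing error probability and $\limsup_n n^{-1}\sum_i\E d_k(U_{ki},X_{ki})\le D_k$.

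By \cite[Theorem 1]{ZWAL}, a rate pair is achievable if
\begin{align}
R_1&<I(T_1;T_2,Y)-I(T_1;U_1),\qquad R_2<I(T_2;T_1,Y)-I(T_2;U_2),\label{ind}\\
R_1+R_2&<I(T;Y)-I(T;U)\label{sum}
\end{align}
for some law $Q\,P_{T_1X_1|U_1}P_{T_2X_2|U_2}W$ with $\E d_k\le D_k$. Let $\Ci$ be the supremum of $R_1+R_2$ over these pairs. The further requirement $I(T_k;U_k)>0$ in \cite{ZWAL} has no effect here, since $T_k$ can be made to reveal $U_k$ with vanishing probability. The two bounds in (\ref{ind}) add up to the bound in (\ref{sum}) plus $I(T_1;T_2|Y)$. So whenever both are positive, $\Ci$ is at least the bound in (\ref{sum}).

Our hypotheses concern single-user systems $(Q,W,d,D)$. We assume that $Q$ and $W$ have positive entries, that $W$ has distinct rows, and that $D>\E\min_x d(U,x)$. A \emph{strategy} is a map $t:\mathcal U\to\mathcal X$. The capacity is the maximum of $I(V;Y)-I(V;U)$ over $P_{VX|U}$ with $\E d\le D$. It is attained by a law $P^0$ in which $V=T$ is a random strategy and $X=T(U)$ \cite{GP,BCW}. For some multiplier $\lambda\ge0$, the law $P^0$ maximizes
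\[
\Lambda=I(V;Y)-I(V;U)-\lambda\E d(U,X)
\]
without the constraint. Let $L$ be this maximum, $r=P^0_Y$, and $\cT$ the support of $P^0_T$. For $t\in\cT$ put $\pi^t=P^0_{UX|T=t}$. For a law $\pi$ on $\mathcal U\times\mathcal X$, write $\pi_Y=\pi_XW$ and
\begin{equation}\label{J}
J(\pi)=D(\pi_Y\|r)-D(\pi_U\|Q)-\lambda\E_\pi d .
\end{equation}
Then $\Lambda=\E J(P_{UX|V})-D(P_Y\|r)$. Time-sharing an arbitrary $P_{VX|U}$ into $P^0$ with a small weight changes the last term only to second order, so $\E J(P_{UX|V})\le L$. The supremum of $\E J(P_{UX|V})$ is a concave function of $P_U$. A supporting hyperplane at $Q$ gives a function $\psi$ such that
\begin{equation}\label{ell}
\ell(\pi):=\E_\pi\psi(U)-J(\pi)\ge0\ \text{ for all }\pi,
\qquad L-\Lambda=D(P_Y\|r)+\E\,\ell(P_{UX|V}).
\end{equation}
In particular $\ell(\pi^t)=0$ for $t\in\cT$. Finally, set
\[
\cN_U=\{a\in\mathbb R^{\cT}:aP^0_{U|T}=0\},\qquad
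\cN_Y=\{b\in\mathbb R^{\cT}:bP^0_{Y|T}=0\}.
\]

\begin{definition}\rm
A single-user system as above is \emph{regular} if $P^0$, $\lambda>0$ and $\psi$ can be chosen so that:
\begin{itemize}
\item[(R1)] the only zeros of $\ell$ are the $\pi^t$, $t\in\cT$;
\item[(R2)] $\cN_U\cap\cN_Y=\{0\}$;
\item[(R3)] the functions $u\mapsto d(u,t(u))$, $t\in\cT$, are not all equal.
\end{itemize}
\end{definition}

These are the usual nondegeneracy conditions for a constrained maximum: strict complementarity, uniqueness of the maximizer, and a nonzero constraint gradient.

\begin{definition}\rm
A regular system is \emph{$U$-rigid} if $\cN_U=\{0\}$ and \emph{$Y$-rigid} if $\cN_Y=\{0\}$. It is \emph{flexible} if $\cN_Y\ne\{0\}$ and $aP^0_{Y|T}P^0_{U|Y}\ne0$ for some $a\in\cN_U$.
\end{definition}

\begin{theorem}[Nearly parallel systems]\label{t1}\rm
Let $(Q_k,W_k,d_k,D_k^0)$, $k=1,2$, be regular. The system $(Q_1\otimes Q_2,W_1\otimes W_2,D_1^0,D_2^0)$ has a neighborhood with the following properties.
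\begin{itemize}
\item[(a)] If both users are $U$-rigid, or both are $Y$-rigid, then $\Cs=\Ci$ for every system in the neighborhood.
\item[(b)] Without rigidity, $\Cs=\Ci$ for every system in the neighborhood whose covertexts are independent.
\end{itemize}
In both cases the sum capacity is attained with $T_k\in\cT_k$ and $X_k=T_k(U_k)$.
\end{theorem}

The proof is in Section~\ref{proof1}.

\begin{theorem}[Weak attacks]\label{t2}\rm
Let $\mathcal U_k=\mathcal X_k$ and $\mathcal Y=\mathcal X_1\times\mathcal X_2$. Let $d_k$ be Hamming distortion, $0<D_k<1-1/|\mathcal X_k|$, and let $Q$ have full support. There is $\epsilon>0$ such that every attack with $W(x|x)\ge1-\epsilon$ for all $x$ satisfies
\[
\Cs=\Ci=\max\big[H(X_1|U_1)+H(X_2|U_2)-H(X_1,X_2|Y)\big],
\]
where the maximum is over $P_{X_1|U_1}P_{X_2|U_2}$ with $\E d_k\le D_k$.
\end{theorem}

\begin{theorem}[Failure of the inner bound]\label{t3}\rm
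Let $(Q_k,W_k,d_k,D_k)$, $k=1,2$, be flexible. There are functions $\phi_k$ with $\E_{Q_k}\phi_k=0$ and a constant $c>0$ such that, for the attack $W_1\otimes W_2$ and the covertext law
\[
Q_\rho(u_1,u_2)=Q_1(u_1)Q_2(u_2)\big(1+\rho\phi_1(u_1)\phi_2(u_2)\big),
\]
we have $\Cs\ge\Ci+c|\rho|^3$ for all sufficiently small $|\rho|$. This remains true if $\Ci$ is replaced by its concave envelope in $(D_1,D_2)$.
\end{theorem}

\begin{remark}\rm
Suppose a regular system has a matrix $P^0_{U|Y}$ with linearly independent rows. By (R2) it is $U$-rigid, $Y$-rigid or flexible. For two copies of it, rigidity is therefore necessary and sufficient for $\Cs=\Ci$ to hold on a neighborhood.
\end{remark}

\begin{theorem}[Binary dichotomy]\label{t4}\rm
Let each user have a Bernoulli$(q)$ covertext, $0<q<1$, and Hamming distortion level $D\in(0,1/2)$. Let the attack consist of two independent binary symmetric channels with crossover probability $z\in(0,1/2)$.
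\begin{itemize}
\item[(a)] Fix $q\neq1/2$. For all but countably many $D$, the single-user system is regular and $|\cT|\in\{2,3\}$. If $|\cT|=2$, then $\Cs=\Ci$ whenever the covertext correlation is sufficiently weak. If $|\cT|=3$, then $\Cs>\Ci$ whenever it is sufficiently weak and nonzero.
\item[(b)] Let $D^*(z)=1-e^{-h(z)}$. If $D>D^*(z)$, the system with $q=1/2$ is $Y$-rigid, so $\Cs=\Ci$ for all $Q$ near the uniform law. If $D<D^*(z)$, then for every $q\ne1/2$ close enough to $1/2$ the system is flexible with $|\cT|=3$, so $\Cs>\Ci$ at weak nonzero correlation.
\end{itemize}
\end{theorem}

Theorems \ref{t2}--\ref{t4} are proved in Appendices \ref{proof2}--\ref{proof4}. The level $D^*(z)$ is the known point below which the single-user capacity for a uniform covertext is linear in $D$ \cite{BCW,PCR}.

\medskip\noindent{\bf Example}\ \ Let $U_1,U_2$ be uniform bits that differ with probability $p\in(0,1)$. Take Hamming distortion levels $D_k\in(0,1/2)$ and independent binary symmetric attacks with crossover probabilities $z_k\in(0,1/2)$. Suppose either that $D_k>D^*(z_k)$ for both users and $p$ is close enough to $1/2$, or that $z_1,z_2$ are small enough for the given $p,D_1,D_2$. The optimal test channels in our proofs are locally unique, so they are invariant under complementing all bits. With $*$ denoting binary convolution and $x=p*D_1*D_2$, this gives
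\[
\Cs=h(D_1)+h(D_2)-h(z_1)-h(z_2)+h(x*z_1*z_2)-h(x).
\]
The last two terms are the exact gain from joint decoding. For $p\ne1/2$, the outer bound \cite[Theorem 2]{ZWAL} has a strictly larger sum rate. Indeed, it permits correlation between $X_1\oplus U_1$ and $X_2\oplus U_2$, which changes those two terms to first order and costs entropy only to second order.

\section{Proof of Theorem \ref{t1}}\label{proof1}

We call the product system in the theorem the \emph{base}. The letters $c$ and $K$ denote positive constants that may change from line to line. They do not depend on the block length, the code, or the system, provided the system is close enough to the base. A law $\pi$ is \emph{carried by} $t$ if $\pi(X=t(U))=1$. We first collect some single-user facts.

\begin{lemma}\label{zeros}\rm
Let $W$ be positive with distinct rows, and let $\ell\ge0$ be as in (\ref{ell}).
\begin{itemize}
\item[(a)] Every zero $\pi$ of $\ell$ has $\pi_U>0$ and is carried by a strategy $t$. At $\pi$, the derivative of $\ell$ in a direction that moves mass from $(u,t(u))$ to $(u,x)$, $x\ne t(u)$, is positive.
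\item[(b)] If $\pi^t$ is a zero carried by $t$, then
\begin{equation}\label{psi}
\psi(u)=\sum_yW(y|t(u))\log\frac{\pi^t_Y(y)}{r(y)}-\log\frac{\pi^t_U(u)}{Q(u)}-\lambda d(u,t(u)),
\end{equation}
and every $\pi$ carried by $t$ satisfies
\begin{equation}\label{sdpi}
\ell(\pi)=D(\pi_U\|\pi_U^t)-D(\pi_Y\|\pi_Y^t)\ge c\|\pi_U-\pi^t_U\|^2 .
\end{equation}
\item[(c)] A regular system has positive capacity. With $\kappa^0=P^0_{T|U}$, it satisfies $L-\Lambda\ge c\|\kappa-\kappa^0\|^2$ for every channel $\kappa=P_{T|U}$ into the set of all strategies.
\end{itemize}
\end{lemma}

\pf (a) The function $\ell$ equals $H_\pi(Y)-H_\pi(U)$ plus a linear function. The first entropy is smooth and the second has infinite slope at the boundary, so $\pi_U>0$ at a zero. Along a segment that moves mass between $(u,x)$ and $(u,x')$, the function $\ell$ is strictly concave. A zero must therefore be an endpoint, with positive inward derivative.

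(b) If $\psi$ is replaced by the right side of (\ref{psi}), the equality in (\ref{sdpi}) is a direct calculation. So its two sides differ by a linear function of $\pi_U$. Both sides vanish with zero gradient at the interior point $\pi_U^t$, so this function is zero. For the inequality, write $W$ as a mixture in which a channel with identical rows has weight $\min W$. Convexity and data processing give $D(\pi_Y\|\pi_Y^t)\le(1-\min W)D(\pi_U\|\pi^t_U)$. Now apply Pinsker's inequality.

(c) The capacity equals $\ell(P^0_{UX})$. This is positive by (a), since $|\cT|\ge2$. Next, put $\epsilon^2=L-\Lambda$. By (R1) and compactness, $\ell\ge c$ on laws carried by strategies outside $\cT$. By (\ref{ell}) and (\ref{sdpi}), $P_{TU}$ is thus within $K\epsilon$ of $w(t)\pi^t_U(u)$ for some law $w$ on $\cT$, and $\|P_Y-r\|\le K\epsilon$. Hence both $P^0_{U|T}$ and $P^0_{Y|T}$ map $w-P^0_T$ to a vector of norm at most $K\epsilon$. Condition (R2) gives $\|w-P_T^0\|\le K\epsilon$. \qed

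\subsection{Outline of Proof}

For each system near the base we construct a law $P^*$ that satisfies (\ref{chain}) and $\E d_k=D_k$, with multipliers $\lambda_k>0$. Write $\lambda\cdot d=\lambda_1d_1+\lambda_2d_2$, and let $L^*$ be the value of $I(T;Y)-I(T;U)-\lambda\cdot D$ under $P^*$. The inner bound will give $\Ci\ge L^*+\lambda\cdot D$. We then show that every pair of embedders, of any block length, satisfies
\begin{equation}\label{goal}
\mathcal L:=I(M;Y^n)-\sum_{i=1}^n\E[\lambda\cdot d(U_i,X_i)]\le nL^* .
\end{equation}
By Fano's inequality, (\ref{goal}) implies $\Cs\le L^*+\lambda\cdot D$, which proves the theorem. To obtain (\ref{goal}), we extract a pair of strategies at each time, show that each embedder can compute its own, and bound the gain from their dependence.

\subsection{The Reference Distribution}\label{ref}

Consider $I(T;Y)-I(T;U)-\E[\lambda\cdot d]$ as a function of test channels $\kappa_k$ from $\mathcal U_k$ to $\cT_k$, with $X_k=T_k(U_k)$. At the base it is the sum of the two single-user Lagrangians. By Lemma~\ref{zeros}, $(\kappa_1^0,\kappa_2^0)$ is an interior critical point with negative definite Hessian. By (R3), the gradients of $\E d_1$ and $\E d_2$ are linearly independent. So the stationarity equations, together with $\E d_k=D_k$, have a nonsingular Jacobian in $(\kappa_1,\kappa_2,\lambda)$.

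The implicit function theorem gives a locally unique solution $(\kappa_1^*,\kappa_2^*,\lambda)$ that is continuous in the system. Let $P^*$ be the resulting joint law. The bounds in (\ref{ind}) are positive by Lemma~\ref{zeros}(c) and continuity, so $\Ci\ge L^*+\lambda\cdot D$.

From now on $\cT=\cT_1\times\cT_2$, $r=P_Y^*$ and $B_t=P^*_{U|T=t}$. Define $J$ by (\ref{J}) for the two-user system, and put
\begin{align}
\gamma(t,u)&=\sum_yW(y|t(u))\log\frac{P^*(y|t)}{r(y)}-\log\frac{B_t(u)}{Q(u)}-\lambda\cdot d(u,t(u)),\label{gamma}\\
\omega&=\max_{t,t',u}|\gamma(t,u)-\gamma(t',u)|.\nonumber
\end{align}
At the base, $\gamma(t,u)=\psi_1(u_1)+\psi_2(u_2)$ by (\ref{psi}). Hence $\omega\to0$ as the system tends to the base.

The function $\gamma$ is the gradient of the Lagrangian with respect to $P_{TU}$ at fixed $P_U$, and its mean under $P^*$ is $L^*$. For $P=Q\kappa_1\kappa_2$, stationarity removes the terms that are linear in $\kappa_k-\kappa_k^*$. Thus
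\begin{equation}\label{bilin}
\E_P\gamma=L^*+\sum_{t,u}Q\,(\kappa_1-\kappa_1^*)(\kappa_2-\kappa_2^*)\gamma
\le L^*+K\omega\|P-P^*_{TU}\|^2 .
\end{equation}

\subsection{Extracting Strategies from a Code}

For a law $\pi$ of $(U,X)$, let $\hat t(\pi)\in\cT$ index a nearest one of the base laws $\pi^{t_1}\otimes\pi^{t_2}$. Put
\[
e(\pi)=\pi(X\ne\hat t(U))+\|\pi_U-B_{\hat t}\|^2,\qquad \hat t=\hat t(\pi).
\]

\begin{lemma}\label{round}\rm
For all systems near the base and all $\pi$, we have $J(\pi)\le\E_\pi\gamma(\hat t,U)-c\,e(\pi)$.
\end{lemma}

\pf Let $\ell_t(\pi)=\E_\pi\gamma(t,U)-J(\pi)$. At the base this is a function $\ell$ that does not depend on $t$. Adding and subtracting $D(\pi_{Y_1U_2}\|r_1\otimes Q_2)$ expresses it through the single-user functions:
\[
\ell(\pi)=\E\,\ell_1(\pi_{U_1X_1|U_2})+\E\,\ell_2(\pi_{U_2X_2|Y_1})\ge0 .
\]
The same holds with the users exchanged. Suppose $\ell(\pi)=0$. Conditioning on $Y_1$ does not change the support, so $X_2=t_2(U_2)$ for some $t_2\in\cT_2$. Likewise $X_1=t_1(U_1)$. Then $\pi_{U_1X_1|U_2}=\pi^{t_1}$ and $\pi_{U_2X_2|U_1}=\pi^{t_2}$. The zeros of $\ell$ are therefore exactly the products $\pi^{t_1}\otimes\pi^{t_2}$.

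Lemma~\ref{zeros}(a) applies to $\ell$. By continuity, the corresponding derivatives of $\ell_t$ exceed $c$ on a fixed neighborhood of $\pi^{t_1}\otimes\pi^{t_2}$. Let $\tilde\pi$ be the law carried by $t$ with $\tilde\pi_U=\pi_U$. On a smaller fixed neighborhood we get
\[
\ell_t(\pi)\ge\ell_t(\tilde\pi)+c\,\pi(X\ne t(U)).
\]
The calculation behind (\ref{sdpi}) gives $\ell_t(\tilde\pi)\ge c\|\pi_U-B_t\|^2$. Outside these neighborhoods, $\ell$ is bounded away from zero. The claim follows there because $\ell_t\to\ell$ uniformly and $e\le5$. \qed

Fix a code and a time $i$. For $A\subseteq[n]\setminus\{i\}$, write $A^c=[n]\setminus(A\cup\{i\})$. All random index sets below, except the set of blanks in Section~\ref{sepsec}, are independent of the code variables. Call $A$ \emph{standard} if it is the set of predecessors of $i$ in a uniformly random order. Equivalently, draw $s$ uniformly from $[0,1]$ and include each $j\ne i$ independently with probability $s$. Define
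\[
V^A=(M,A,Y_A,U_{A^c}),\qquad \hat T^A=\hat t(P_{U_iX_i|V^A}).
\]
For standard $A$ we write $V_i$ and $\hat T_i$, and we set
\[
\pi_i=P_{U_iX_i|V_i},\qquad\sigma_i=\E e(\pi_i),\qquad\sigma=\sum_i\sigma_i,\qquad\Delta=D(P_{Y^n}\|r^{\otimes n}).
\]
Replace $U_i$ by $Y_i$ one index at a time, in the random order. The entropies telescope:
\begin{equation}\label{tele}
H(Y^n|M)-H(U^n|M)=\sum_i[H(Y_i|V_i)-H(U_i|V_i)].
\end{equation}
Since $U^n$ is independent of $M$ and $(V_i,U_i)\to X_i\to Y_i$, this is equivalent to
\begin{equation}\label{exact}
\mathcal L=\sum_i\E J(\pi_i)-\Delta .
\end{equation}
Lemma~\ref{round} now gives
\begin{equation}\label{first}
\mathcal L\le\sum_i\E\gamma(\hat T_i,U_i)-c\sigma-\Delta .
\end{equation}

\subsection{Separating the Strategies}\label{sepsec}

\begin{lemma}\label{sep}\rm
There are $\cT_k$-valued functions $T_{ki}$ of $(M_k,U_k^n)$ such that $\sum_i\Pr(T_i\ne\hat T_i)\le K\sigma$.
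\end{lemma}

\pf Let $S_k$ be the channel on $\mathcal X_k$ that replaces its input by a uniform letter with a small fixed probability. If this probability is small enough, $W'=(S_1\otimes S_2)^{-1}W$ is a stochastic matrix with entries at least $c$. So we may realize the attack as $X\to Z\to Y$, through $S_1\otimes S_2$ and then $W'$. Put
\[
\Omega^A=(M,A,Y^n,U_{A^c},Z_{A^c}),
\]
and write $\Omega_i$ when $A$ is standard.

\emph{Step 1: $U_i$ remains uncertain given $\Omega_i$.} Apply the chain rule to $H(U^n,Z^n|M,Y^n)$ in the reverse of the random order. Since $H(Z^n|M,U^n,Y^n)=\sum_iH(Z_i|X_i,Y_i)$, we obtain
\[
H(U^n|M,Y^n)=\sum_i\big[H(U_i|\Omega_i)+I(X_i;Z_i|U_i,\Omega_i)\big].
\]
On the other hand, (\ref{tele}) and $H(Y^n|M,U^n)=\sum_iH(Y_i|X_i)$ give
\[
H(U^n|M,Y^n)=\sum_i\big[H(U_i|V_i,Y_i)-I(X_i;Y_i|U_i,V_i)\big].
\]
Subtracting,
\begin{equation}\label{extra}
\sum_iI(U_i;\Omega_i|V_i,Y_i)=\sum_i\big[I(X_i;Y_i|U_i,V_i)+I(X_i;Z_i|U_i,\Omega_i)\big]\le K\sigma .
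\end{equation}
For the inequality, note that
\[
I(X_i;Y_i|U_i,V_i)\le\E D\big(W(\cdot|X_i)\,\|\,W(\cdot|\hat T_i(U_i))\big)\le K\Pr(X_i\ne\hat T_i(U_i))\le K\sigma_i .
\]
The other term is bounded in the same way, using the positive channel $P_{Z|XY}$.

The entries of $B_t$ and $W$ are bounded below. So there is $c_0>0$ such that all entries of $P_{U_i|V_iY_i}$ are at least $2c_0$, except with probability $K\sigma_i$. Let $\tau_i$ be the probability that $P_{U_i|\Omega_i}$ has an entry below $c_0$. By (\ref{extra}) and the inequalities of Pinsker and Markov, $\sum_i\tau_i\le K\sigma$.

\emph{Step 2: good predictors agree.} Fix $i$ and $k$. Write $f\approx f'$ if $\Pr(f\ne f')\le K(\sigma_i+\tau_i)$. Call $A$ \emph{admissible} if it is drawn like a standard set, except that $s$ may have any density bounded by $K$. Its law is then at most $K$ times the standard law.

Let $A$ be admissible. Let $f,f'$ be random strategies for user $k$ that are determined by $\Omega^A$ and by auxiliary randomness which, jointly with $A$, is independent of $(M,U^n,Z^n,Y^n)$. Suppose each predicts $X_{ki}$ from $U_{ki}$ with error probability at most $K\sigma_i$. Then $f\approx f'$. Indeed, if $f\ne f'$ and all entries of $P_{U_i|\Omega^A}$ are at least $c_0$, the two predictions differ with conditional probability at least $c_0$.

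If $A\subseteq A'$, then $V^{A'}$ is determined by $\Omega^A$ and $A'$. Hence
\begin{equation}\label{nest}
\hat T_k^A\approx\hat T_k^{A'}\quad\text{whenever $A\subseteq A'$ are both admissible.}
\end{equation}

\emph{Step 3: a predictor that uses one embedder only.} Fix a constant $\nu>0$ with $\nu\le\min Q\cdot\min W'$. Let $\xi_1,\dots,\xi_n$ be independent uniform variables on $[0,1]$. Call $j$ \emph{blank} if
\[
\xi_j\le\frac{\nu}{Q(U_j)W'(Y_j|Z_j)} .
\]
The threshold lies in $[\nu,1]$, and
\begin{equation}\label{blank}
\Pr(j\text{ blank},Z_j=z,Y_j=y\mid M,U^n)=\frac{\nu}{Q(U_j)}\,S_1(z_1|X_{1j})S_2(z_2|X_{2j}).
\end{equation}
Summing over $y$ shows that, given $(M,U^n)$, the event that $j$ is blank is independent of $Z_j$ and has a probability that depends only on $U_j$.

For admissible $A$, let $F$ be the set of blanks in $A$, and define
\[
O^A=(M,A,F,Y_A,U_{F^c},Z_{A\setminus F}),\qquad
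O_k^A=(M_k,A,F,U_{k,F^c},Z_{k,A\setminus F}).
\]
Consider the conditional law of the unobserved block $U_F$ given $(O^A,U_i)$. Summing (\ref{blank}) over $z$ shows that each $j\in F$ contributes the factor $Q(u_j)\cdot\nu/Q(u_j)$, a constant. The law is therefore proportional to
\[
\prod_{j\in A\setminus F}S_1(Z_{1j}|x_{1j})\ \prod_{j\in A\setminus F}S_2(Z_{2j}|x_{2j}),
\qquad x_k^n=f_k(M_k,u_k^n).
\]
It factors between the users. So the law of $X_{ki}$ given $(O^A,U_i)$ depends only on $(O_k^A,U_{ki})$.

Let $\tilde T_k^A(u)$ be a most likely value of $X_{ki}$ given $O_k^A$ and $U_{ki}=u$. Since $V^A$ is a function of $O^A$, the strategy $\tilde T^A_k$ predicts $X_{ki}$ at least as well as $\hat T_k^A$. The set $A^-=\{j\in A:\xi_j\le\nu\}$ is admissible and contained in $F$. Moreover, $O^A$ is determined by $\Omega^{A^-}$, $A$ and $\xi^n$. Step 2, applied to $A^-$, gives
\begin{equation}\label{tilde}
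\tilde T_k^A\approx\hat T_k^A .
\end{equation}

\emph{Step 4: removing the noise.} Draw $s$ uniformly, and form disjoint sets $A_1,A_2$ by placing each $j\ne i$ in each of them with probability $s/2$. By (\ref{nest}) and (\ref{tilde}),
\[
\tilde T_k^{A_1}\approx\hat T_k^{A_1}\approx\hat T_k^{A_1\cup A_2}\approx\hat T_k^{A_2}\approx\tilde T_k^{A_2}.
\]
Condition on $(M_k,U_k^n,A_1,A_2)$. The other user's covertext symbols are then independent. By the observation after (\ref{blank}), the pairs $(1\{j\text{ blank}\},Z_{kj})$ are independent over $j$. The two ends of the chain depend on disjoint sets of these pairs, so they are conditionally independent. Two independent variables agree with probability at most the largest atom of either. Hence the conditional mode $T'$ of $\tilde T_k^{A_1}$ satisfies $T'\approx\tilde T_k^{A_1}\approx\hat T_k^{A_1}$.

Finally, let $A$ be standard with parameter $s'$, independently of $(A_1,A_2)$. Let $A'$ keep each element of $A$ with probability $1/2$. The set $A'\cup A_1$ has parameter $1-(1-s/2)(1-s'/2)$, whose density is at most $4$. By (\ref{nest}),
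\[
\hat T_{ki}=\hat T_k^A\approx\hat T_k^{A'}\approx\hat T_k^{A'\cup A_1}\approx\hat T_k^{A_1}\approx T'.
\]
Fix the values of $A_1,A_2$ that minimize the probability of $T'\ne\hat T_{ki}$. Replace any value of $T'$ outside $\cT_k$ by one inside, which cannot increase this probability. This defines $T_{ki}$. Summing over $i$ and $k$ completes the proof. \qed

Replacing $\hat T_i$ by $T_i$ in (\ref{first}) costs at most $K\omega\sigma$. For small $\omega$ we therefore have
\begin{equation}\label{P1}
\mathcal L\le\sum_i\E\gamma(T_i,U_i)-c\sigma-\Delta .
\end{equation}
For an observation $\Gamma$, put
\[
w_\Gamma=P_{T_i|\Gamma},\qquad \epsilon_i(\Gamma)=\big\|P_{T_iU_iY_i|\Gamma}-w_\Gamma(t)P^*(u,y|t)\big\|.
\]
The triangle inequality bounds $\epsilon_i(V_i)$ by
\[
4\Pr(T_i\ne\hat T_i|V_i)+2\pi_i(X\ne\hat T_i(U))+\|\pi_{i,U}-B_{\hat T_i}\|.
\]
Hence
\begin{equation}\label{P2}
\sum_i\E\,\epsilon_i(V_i)^2\le K\sigma .
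\end{equation}

\subsection{Restoring the Long Markov Chain}\label{long}

Let $G_i$ be obtained from $(U_j)_{j\ne i}$ by keeping each pair independently with probability $p\in[0,1)$ and erasing it otherwise. The number $p$ is fixed, and constants may depend on it. Suppose that some product measure $\mu=\mu_1\otimes\mu_2$ satisfies
\begin{equation}\label{mu}
(1-p)Q\le\mu\le Q .
\end{equation}
We can then erase further, so that a pair with value $u$ is erased with total probability $\mu(u)/Q(u)$. Given the result, the erased pairs are independent with a law proportional to $\mu$. So $(M_1,(U_{1j})_{j\ne i})$, $(M_2,(U_{2j})_{j\ne i})$ and $U_i$ are conditionally independent. The conditional law of $(T_i,U_i)$ thus has the form $Q\kappa_1\kappa_2$. By (\ref{bilin}) and Jensen's inequality,
\begin{equation}\label{gain}
\E\gamma(T_i,U_i)\le L^*+K\omega\,\E\big[\epsilon_i(G_i)^2+\|w_{G_i}-w^*\|^2\big],\qquad w^*=P_T^*.
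\end{equation}

On the event that the parameter of the standard set satisfies $s\le1-p$, we can generate $G_i$ by erasing part of $U_{A^c}$. Jensen's inequality and (\ref{P2}) therefore give $\sum_i\E\epsilon_i(G_i)^2\le K\sigma$. It remains to prove
\begin{equation}\label{rig}
\sum_i\E\|w_{G_i}-w^*\|^2\le K(\sigma+\Delta)
\end{equation}
for some $p$ that satisfies (\ref{mu}). For any fixed $p>0$, the choice $\mu=(1-p/2)Q_1\otimes Q_2$ satisfies (\ref{mu}) near the base.

\emph{Both users $U$-rigid.} At the base, $P^*_{U|T}$ is a tensor product of matrices with independent rows. Near the base it thus satisfies $\|v\|\le K\|vP^*_{U|T}\|$ for all $v$. Since $G_i$ is independent of $U_i$, we have $P_{U_i|G_i}=Q=w^*P^*_{U|T}$. Hence $\|w_{G_i}-w^*\|\le K\epsilon_i(G_i)$, and (\ref{rig}) holds for every $p<1$.

\emph{Both users $Y$-rigid.} Now $\|v\|\le K\|vP^*_{Y|T}\|$ for all $v$. Let $p\le1/2$, and let $\bar U_j$ equal $U_j$ with probability $2p$ and be erased otherwise. For standard $A$, put $\Gamma_i=(A,Y_A,\bar U_{A^c})$. Telescoping $H(Y^n)-H(\bar U^n)$ as in (\ref{tele}) gives
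\[
\Delta=\sum_i\E\big[D(P_{Y_i|\Gamma_i}\|r)-2p\,D(P_{U_i|\Gamma_i}\|Q)\big].
\]
Pinsker's inequality and the $\chi^2$ bound on divergence give constants $c_1,K_1$, independent of $p$, such that
\begin{align*}
D(P_{Y_i|\Gamma_i}\|r)&\ge c_1\|w_{\Gamma_i}-w^*\|^2-K_1\epsilon_i(\Gamma_i)^2,\\
D(P_{U_i|\Gamma_i}\|Q)&\le K_1\|w_{\Gamma_i}-w^*\|^2+K_1\epsilon_i(\Gamma_i)^2 .
\end{align*}
Also $\E\epsilon_i(\Gamma_i)^2\le\E\epsilon_i(V_i)^2$ by Jensen's inequality. Choose $p>0$ with $4pK_1\le c_1$. Then $\sum_i\E\|w_{\Gamma_i}-w^*\|^2\le K(\sigma+\Delta)$. On the event $s\le1/2$, the observation $\Gamma_i$ contains each $U_j$, $j\neq i$, independently with probability $2p(1-s)\ge p$. So $G_i$ can be generated from it, and Jensen's inequality gives (\ref{rig}).

\emph{Independent covertexts.} Take $p=0$ and $\mu=Q$. Then $G_i$ is trivial, and both $w=P_{T_i}$ and $w^*$ are product laws. We have
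\[
\|(w-w^*)P^*_{U|T}\|+\|(w-w^*)P^*_{Y|T}\|\le2\epsilon_i(G_i)+\|P_{Y_i}-r\|.
\]
Replacing the two matrices by their base values costs $o(1)\|w-w^*\|$ as the system tends to the base. Take the marginal of each user and apply (R2). This gives
\[
\|w-w^*\|\le\sum_k\|w_k-w_k^*\|\le K\big(\epsilon_i(G_i)+\|P_{Y_i}-r\|\big)+o(1)\|w-w^*\|.
\]
The last term is absorbed on the left. Since $\sum_i\|P_{Y_i}-r\|^2\le2\Delta$, we obtain (\ref{rig}).

In each case, (\ref{P1}), (\ref{gain}) and (\ref{rig}) yield
\[
\mathcal L\le nL^*-(c-K\omega)\sigma-(1-K\omega)\Delta .
\]
Because $\omega\to0$ at the base, this proves (\ref{goal}) on a neighborhood. \qed

\section{Concluding Remarks}\label{concl}

Near a rigid parallel system, and under the weak attacks of Theorem~\ref{t2}, the long Markov chain is the exact sum-rate cost of separate embedding. Near a flexible system it need not be. There an embedder can make its strategy depend on neighboring covertext symbols without changing its own rate, distortion or output law. Correlated covertexts then let the two embedders coordinate at no cost.

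We have not determined the whole capacity region, and we have not estimated the sizes of the neighborhoods. For correlated covertexts, Theorems~\ref{t1} and \ref{t3} leave open the pairs of users of different types, such as one rigid and one flexible user. They also do not cover irregular systems, which include uniform binary covertexts with $D<D^*(z)$.

\section*{Appendix}
\appendix

\section{Proof of Theorem \ref{t2}}\label{proof2}

Take the noiseless attack as the base, and use the constant strategies, so that $T=X$. The objective is $H(X_1|U_1)+H(X_2|U_2)-H(X|Y)$. At the base its unique constrained maximizer is $\kappa_k^0(x|u)\propto e^{-\lambda_kd_k(u,x)}$, where
\[
\lambda_k=\log\frac{(1-D_k)(|\mathcal X_k|-1)}{D_k}>0 ,
\]
and the Hessian there is negative definite. Near this point, $H(X|Y)=H(X)+H(Y|X)-H(Y)$ and its first two derivatives in $\kappa$ are continuous in $W$. The construction of Section~\ref{ref} therefore gives $P^*$, $\lambda$, $\gamma$ and (\ref{bilin}).

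At the base, $\gamma(x,u)=-\log\kappa^0(x|u)-\lambda\cdot d(u,x)$ is constant, so again $\omega\to0$. Both $\kappa^*$ and all maximizers in the theorem tend to $\kappa^0$ as $W$ tends to the identity. The bounds in (\ref{ind}) are then positive. So $L^*+\lambda\cdot D$ is at most the stated maximum, which is at most $\Ci$. It suffices to prove (\ref{goal}).

Write $\pi_X\circ B$ for the law $\pi_X(x)B_x(u)$. From (\ref{J}) and (\ref{gamma}),
\[
\E_\pi\gamma(X,U)-J(\pi)=I_\pi(X;Y)-I_\pi(X;U)+D(\pi\|\pi_X\circ B).
\]
We claim that, for $W$ close enough to the identity and all $\pi$,
\begin{equation}\label{weak}
I_\pi(X;U)\le I_\pi(X;Y)+\tfrac12D(\pi\|\pi_X\circ B).
\end{equation}
Suppose not. Take violating pairs $(W_m,\pi_m)$ with $W_m$ tending to the identity and $\pi_m\to\pi$. In the limit, $H_\pi(X|U)+\frac12D(\pi\|\pi_X\circ B)\le0$. Since $B$ is positive, $\pi_X$ must be a point mass at some $x_0$, and $\pi_U=B_{x_0}$.

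Let $\delta_m=\pi_m(X\ne x_0)$. The laws $\pi_m(\cdot|x_0)$ are eventually bounded below, so
\[
I_{\pi_m}(X;U)\le\sum_x\pi_m(x)D\big(\pi_m(\cdot|x)\|\pi_m(\cdot|x_0)\big)\le K\delta_m .
\]
On the other hand, $I_{\pi_m}(X;Y)\ge\delta_m\min_{x\ne x_0}D(W_m(\cdot|x)\|\pi_{m,Y})$. The minimum tends to infinity, since its two arguments tend to different point masses. This contradiction proves (\ref{weak}).

Set $T_i=X_i$ and $\sigma=\sum_i\E D(\pi_i\|\pi_{i,X}\circ B)$. Then (\ref{exact}) and (\ref{weak}) give (\ref{P1}), and Pinsker's inequality gives (\ref{P2}). Each $T_{ki}$ is already a function of $(M_k,U_k^n)$. The matrices $\kappa_k^0$ are invertible and $Q>0$, so $P^*_{U|T}$ is invertible near the base. The constant measure $\mu\equiv\min Q$ satisfies (\ref{mu}) with $p=1-\min Q/\max Q<1$. The $U$-rigid case of Section~\ref{long} now proves (\ref{goal}). \qed

\section{Proof of Theorem \ref{t3}}\label{proof3}

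For user $k$, take $a_k\in\cN_U$ as in the definition of flexibility, and take a nonzero $b_k\in\cN_Y$. Both vectors sum to zero, and $b_kP^0_{U|T}\ne0$ by (R2). Choose $\phi_k$ of mean zero such that
\[
\alpha_k=\langle a_kP^0_{Y|T}P^0_{U|Y},\phi_k\rangle\ne0,\qquad
\beta_k=\langle b_kP^0_{U|T},\phi_k\rangle\ne0 .
\]
Let $C_k$ be the single-user capacities. For parallel attacks, (\ref{chain}) implies
\begin{equation}\label{split}
I(T;Y)-I(T;U)=\sum_k\big[I(T_k;Y_k)-I(T_k;U_k)\big]+\Phi_\rho,
\end{equation}
where $\Phi_\rho=I(T_1,Y_1;T_2,Y_2)-I(Y_1;Y_2)$.

\emph{The single-letter value.} It suffices to consider strategies. Indeed, given auxiliary variables $V_k$, draw strategies $T_k$ from $V_k$ with independent randomness so that $X_k=T_k(U_k)$. Then
\[
I(V;Y)-I(V;U)\le I(V,T;Y)-I(V,T;U)\le I(T;Y)-I(T;U),
\]
because $V\to(T,U)\to Y$.

Let $S_k$ denote either $Y_k$ or $(T_k,Y_k)$. Put $p_k(s)=\Pr(S_k=s)$ and $v_k(s)=\E[\phi_k(U_k)1\{S_k=s\}]$. Both are linear in the test channel $\kappa_k$, and $|v_k|\le Kp_k$. With $f(x)=(1+x)\log(1+x)-x$,
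\[
I(S_1;S_2)=\sum_{s_1,s_2}p_1p_2\,f\Big(\rho\frac{v_1v_2}{p_1p_2}\Big).
\]
The partial derivatives in $p_k$ and $v_k$ are $O(\rho^2)$, uniformly on the convex set $|v_k|\le Kp_k$, $p_k\le1$. So $\Phi_\rho$ is $K\rho^2$-Lipschitz in $\kappa=(\kappa_1,\kappa_2)$. By Lemma~\ref{zeros}(c), the left side of (\ref{split}) minus $\lambda\cdot(\E d-D)$ is at most
\[
C_1+C_2+\Phi_\rho(\kappa^0)+K\rho^2\|\kappa-\kappa^0\|-c\|\kappa-\kappa^0\|^2 .
\]
Consequently
\begin{equation}\label{one}
\Ci\le C_1+C_2+\Phi_\rho(\kappa^0)+O(\rho^4).
\end{equation}
The same bound holds for the concave envelope, since the distortions enter linearly.

\emph{A three-letter test channel.} Let $w_k=P^0_{T_k}$, and fix small nonzero $\delta_1,\delta_2$. Draw a triple of strategies $\mathbf T_k$ from the law
\[
w_k^{\otimes3}+\delta_k\,a_k\otimes b_k\otimes b_k ,
\]
and generate $(\mathbf U_k,\mathbf Y_k)$ from it letter by letter through $P^0_{UY|T}$. Since $a_k\in\cN_U$, the triple $\mathbf U_k$ has law $Q_k^{\otimes3}$, so this defines a test channel from $\mathbf U_k$ to $\mathbf T_k$. Since $b_k\in\cN_Y$, the triple $\mathbf Y_k$ has law $r_k^{\otimes3}$. Each letter still has law $P^0$. The distortion is therefore unchanged, and $I(\mathbf T_k;\mathbf Y_k)-I(\mathbf T_k;\mathbf U_k)=3C_k>0$.

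Apply the inner bound to blocks of three letters under $Q_\rho$. The bounds in (\ref{ind}) are positive, so (\ref{split}) gives
\begin{equation}\label{three}
3\Cs\ge3(C_1+C_2)+I(\mathbf T_1,\mathbf Y_1;\mathbf T_2,\mathbf Y_2)-I(\mathbf Y_1;\mathbf Y_2).
\end{equation}
We compare the last two terms with their values at $\delta_1=\delta_2=0$.

Under $P^0$, let $\mu_k(t,y)=\E[\phi_k|t,y]$ and $m_k(y)=\E[\phi_k|y]$. For signed measures $v_k$ on $\cT_k$, define
\[
[v_1,v_2](t,y)=v_1(t_1)v_2(t_2)P^0(y_1|t_1)P^0(y_2|t_2)(1+\rho\mu_1\mu_2).
\]
Omitting user indices, the law of $(\mathbf T,\mathbf Y)$ is
\[
[w,w]^{\otimes3}+\delta_1[a,w]\otimes[b,w]^{\otimes2}+\delta_2[w,a]\otimes[w,b]^{\otimes2}+\delta_1\delta_2[a,a]\otimes[b,b]^{\otimes2}.
\]
The total mass of $[w,w]$ is $1$, that of $[b,b]$ is $\rho\beta_1\beta_2$, and that of every other bracket shown is $0$. So the marginals of the second and third letters remain $[w,w]$. The marginal of the first letter changes by
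\[
\zeta\rho^2[a,a],\qquad \zeta=\delta_1\delta_2\beta_1^2\beta_2^2 .
\]

The information density between $(\mathbf T_1,\mathbf Y_1)$ and $(\mathbf T_2,\mathbf Y_2)$ is the sum over the three letters of $\log(1+\rho\mu_1\mu_2)$, whatever the $\delta_k$. Its mean therefore changes by
\[
\zeta\rho^2\sum[a,a]\log(1+\rho\mu_1\mu_2)=\zeta\rho^3\prod_k\langle a_kP^0_{U|T},\phi_k\rangle+O(\rho^4)=O(\rho^4).
\]

The density of $(\mathbf Y_1,\mathbf Y_2)$ relative to the product of its marginals is $\Pi+\Xi$. Here $\Pi$ is the product over the letters of $1+\rho m_1m_2$, and $\Xi$ has mean zero. The $y$-marginal of a bracket containing $b$ is $O(\rho)$, so $\Xi=O(\rho^2)$. Thus $I(\mathbf Y_1;\mathbf Y_2)$ changes by the mean of $\Xi\log\Pi$, plus $O(\rho^4)$. Since $\log\Pi$ is a sum of single-letter terms, the change is
\[
\zeta\rho^2\sum[a,a]\log(1+\rho m_1m_2)+O(\rho^4)=\zeta\alpha_1\alpha_2\rho^3+O(\rho^4).
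\]

By (\ref{three}), $\Cs\ge C_1+C_2+\Phi_\rho(\kappa^0)-\zeta\alpha_1\alpha_2\rho^3/3-O(\rho^4)$. Choose the sign of $\delta_1$ so that $\zeta\alpha_1\alpha_2\rho<0$, and compare with (\ref{one}). \qed

\section{Proof of Theorem \ref{t4}}\label{proof4}

We study the single-user system, and write $W_x=W(\cdot|x)$ and $\theta=1-2z$. The four strategies are the constants $0$ and $1$, the identity $\id$, and negation.

The rate $\log2-h(z)$ requires $X$ to be uniform and independent of $U$. It is thus reached at distortion $1/2$ and not before. By concavity in $D$, we get $\lambda>0$ and positive capacity, so $|\cT|\ge2$. Distinct strategies have distinct distortion functions, so (R3) holds.

Negation carries no zero of $\ell$. Otherwise we could move mass from $(0,1),(1,0)$ to $(0,0),(1,1)$, preserving both marginals and making $\ell$ negative. Also, two distinct zeros have distinct $Y$-marginals. Otherwise their average would have $\ell\le0$, contradicting Lemma~\ref{zeros}. So if $\ell$ has just two zeros, the system is regular and $Y$-rigid, and Theorem~\ref{t1} applies.

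\emph{Three zeros.} Suppose that $0$, $1$ and $\id$ all carry zeros, with $U$-marginals $B_0,B_1,B_{\id}$. Put $p=B_{\id}(1)$, $\bar p=1-p$, and
\[
g_x=\exp D(W_x\,\|\,\bar pW_0+pW_1).
\]
Compare (\ref{psi}) for the identity and the constant $u$, at the letter $u$. Then compare it for the two constants, summed over $u$. This gives
\begin{equation}\label{param}
B_0(0)=\bar pg_0,\qquad B_1(1)=pg_1,\qquad
2\theta\log\frac{r(1)}{r(0)}=\log\frac{B_0(0)B_0(1)}{B_1(0)B_1(1)} .
\end{equation}
Since $pg_1<1$ and $\bar pg_0<1$, these formulas define analytic functions of $p$ on $(0,1)$.

Consider the three points $(B_t(1),\pi_Y^t(1))$ in the plane. Because $\pi_Y^{\id}=\bar pW_0+pW_1$, they are collinear exactly when $p=pB_1(1)+\bar pB_0(1)$, that is, when
\begin{equation}\label{col}
p^2(g_1-1)=\bar p^2(g_0-1).
\end{equation}
We show that this forces $p=1/2$. By symmetry assume $p<1/2$, and define $0<s<s_0$ by $\tanh s=\theta(1-2p)$ and $\tanh s_0=\theta$. Then $g_1$ and $g_0$ equal $2e^{-h(z)}e^{\pm\theta s}\cosh s$, with the plus sign for $g_1$. Equation (\ref{col}) becomes $\Psi(s)=e^{h(z)}/2$, where
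\[
\Psi(s)=\cosh s\cosh\theta s-\frac12\Big(\frac{\theta\cosh^2s}{\sinh s}+\frac{\sinh s}{\theta}\Big)\sinh\theta s .
\]
This equation holds at $s=s_0$, where $p=0$ and $g_0=1$. Differentiation gives
\[
\Psi'(s)=\frac{\theta^2\cosh^2s-\sinh^2s}{2\theta\sinh^2s}\,\big(\cosh s\sinh\theta s-\theta\sinh s\cosh\theta s\big).
\]
Both factors are positive on $(0,s_0)$, the second because $\tanh\theta s>\theta\tanh s$. So there is no solution in $(0,s_0)$.

\emph{Part (a).} Let $q\ne1/2$. At $p=1/2$, the formulas (\ref{param}) give $r(1)=1/2$ and three distinct points on a non-horizontal line through $(1/2,1/2)$. The point $(q,r(1))$ is not on that line. But the optimal weights $P^0_T$ express $(q,r(1))$ as a convex combination of the three points. Hence $p\ne1/2$, the points are affinely independent, and (R2) holds.

By Cramer's rule, each weight is a ratio of determinants that are analytic in $p$. Each numerator is nonzero at $p=1/2$, by the previous paragraph. So a weight vanishes for only countably many $p$. Since $p$ determines $D=\E d$, this excludes only countably many $D$. At all other $D$ with three zeros, all three weights are positive and the system is regular.

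Such a system is flexible. Both $\cN_U$ and $\cN_Y$ are nonzero by counting dimensions. If $U$ and $X$ were independent, then $V=X$ would give the rate $I(X;Y)>I(T;Y)$ at the same distortion, contradicting optimality. So $P^0_{U|Y}$ is invertible, and (R2) gives flexibility. For binary covertexts, every joint law with the given marginals has the form $Q_\rho$. Theorem~\ref{t3} completes part (a).

\emph{Part (b).} Let $q=1/2$ and take $r$ uniform. Then $J(\pi)=H_\pi(U)-H_\pi(Y)-\lambda\pi(U\ne X)$, which is convex in $\pi_{X|U}$. Its maximum over laws carried by a constant is $\log(1+e^{-\lambda})-h(z)$, attained at distortion $1/(1+e^\lambda)$. For the identity the maximum is $0$, attained at the uniform law, and for negation it is $-\lambda$.

If $D>D^*(z)$, take $\lambda=\log((1-D)/D)$ and $\psi\equiv-\log(1-D)-h(z)>0$. Then $\ell\ge0$, and only the constants carry zeros. By (\ref{ell}), using them with equal weights is optimal. The system is therefore regular and $Y$-rigid.

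If $D<D^*=D^*(z)$, take $\lambda=\log((1-D^*)/D^*)$ and $\psi\equiv0$. By (\ref{ell}), the unique optimizer gives weight $D/(2D^*)$ to each constant and the remaining positive weight to the identity. The feasible test channels vary continuously with $q$, since the identity has distortion $0<D$. So optimizers converge to this one as $q\to1/2$. They therefore use all three strategies when $q$ is close to $1/2$. For $q\ne1/2$, the proof of part (a) shows that the system is flexible. \qed

\end{document}
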